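\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,cite,hyperref}
\allowdisplaybreaks

\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ones}{\mathbf 1}
\newcommand{\tran}{{\mathsf T}}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bg}{\boldsymbol g}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\bsf}{\boldsymbol f}
\newcommand{\cI}{\mathcal I}
\newcommand{\Ot}{\widetilde O}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A sharp divergence threshold for gradient tracking\\ with periodic global averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
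\maketitle

\begin{abstract}
Gradient tracking with periodic global averaging (GT-PGA) combines two methods: vanilla gradient tracking, which only gossips, and gradient tracking with local updates, which only averages globally, once every $\tau$ iterations. On strongly convex least-squares problems, both converge with a constant stepsize when $\tau$ is large. We ask whether their combination does too, and show that on large networks it does not. For independent and identically distributed local Hessians on a torus of dimension $D\le4$, GT-PGA passes from linear convergence to exponential divergence at the stepsize $(D/2+o(1))\ln\tau/(a_1\tau)$, where $a_1$ is the largest eigenvalue of the mean Hessian. To leading order, the threshold depends neither on the spectral gap nor on the amount of heterogeneity, and it is twice as large on a two-dimensional grid as on a ring. Earlier guarantees for GT-PGA required stepsizes of order $\tau^{-2}$. We also show that performing the two global averages one after the other removes the instability.
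\end{abstract}

\section{Introduction}

Consider $n$ agents on a network who wish to solve
\begin{equation}\label{eq:prob}
 \text{minimize}\quad f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\tfrac12x^\tran A_ix-b_i^\tran x,
\end{equation}
where $x\in\reals^d$, $0\prec\mu I\preceq A_i\preceq LI$, and only agent $i$ knows $(A_i,b_i)$. This is decentralized least squares. It also describes the linearization of a decentralized method at the solution of a smooth, strongly convex problem.

Gradient Tracking (GT) \cite{DS16,NOS17,QL18} solves \eqref{eq:prob} by gossiping both the local models and local estimates of $\nabla f$. Its behavior on a fixed network is now known in detail \cite{KLS21,TCX26,ACS26}. In particular, with a positive definite mixing matrix, its adapt-then-combine forms converge on strongly convex problems with stepsizes of order $1/L$, however poorly the network is connected \cite{ARYS21,XTSS21}.

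Poor connectivity still makes GT slow. Building on a technique of Chen et al.\ \cite{CYZ21}, Feng and Jiang \cite{FJ24} therefore replace every $\tau$th gossip step by an exact global average. The resulting method, GT-PGA, becomes vanilla GT when the global averages are removed. It becomes GT with local updates (LU-GT) \cite{NAYU23} on the complete graph when the gossip is removed. Their experiments, on regularized least squares with independent Gaussian data, favor GT-PGA over both. They also suggest that a ring needs a shorter period than a mesh.

The available theory covers only small stepsizes. Feng and Jiang require $\alpha=O(1/(\beta\tau^2L))$, where $1-\beta$ is the spectral gap. On large networks $\beta\approx1$, so this condition does not distinguish a ring from a mesh. The analysis of GT with finite-time consensus \cite{NJYU23} has the same dependence on $\tau$. So does the effective stepsize of PISCO \cite{WC23} on such networks, when the server is reached with probability $1/\tau$. Sufficient conditions for general time-varying networks appear in \cite{Alg26}, and the standard analyses of related methods with local steps use $\alpha=O(1/(\tau L))$ \cite{KKM20,MJPH21,LLKS23}. These results treat wider problem classes than \eqref{eq:prob}, but they do not say whether GT-PGA needs any such restriction on convex problems with typical data.

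One might expect that it does not, since the only change to a convergent method is an occasional perfect communication round. This leads to our question: \emph{on least squares with i.i.d.\ data, can global averaging make gradient tracking diverge, and if so, from which stepsize on?} To our knowledge, it has not been considered before.

Our contributions are the following.
\begin{itemize}
\item We determine the critical stepsize of GT-PGA, including its leading constant, on rings and on tori of dimension up to four. It exceeds the previous guarantee by a factor of order $\tau\ln\tau$. Above it, GT-PGA diverges on instances on which vanilla GT and LU-GT both converge with the same stepsize.
\item We relate the stability of GT-PGA, whose iteration matrix is not symmetric, to the signs of the eigenvalues of one symmetric matrix. This step is deterministic and does not use the geometry of the torus.
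\item We prove that a reordering of the averaging step, with no additional communicated vectors, gives convergence in the same setting for every stepsize up to $1/(2L)$.
\end{itemize}
Section~\ref{sec:algo} states the results and Section~\ref{sec:analysis} proves them. Section~\ref{sec:example} specializes them to Gaussian least squares, and Section~\ref{sec:conclusion} lists what remains open.

\paragraph{Notation.}
Boldface letters stack the vectors of all agents. An $n\times n$ matrix acts on $\reals^{nd}$ through its Kronecker product with $I_d$, and $J:=\frac1n\ones\ones^\tran$. A \emph{consensus vector} is a vector in the range of $J$. Norms are Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\varrho(\cdot)$ is the spectral radius. Positive constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $d$, on the parameters $D,\omega$ below, and on the law of $A_i$. They never depend on $\alpha$, $\tau$ or $n$. We write $\Ot(s)$ for a quantity of norm at most $C(\ln\tau)^Cs$. The symbol $o(\cdot)$ refers to $\tau\to\infty$.

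\section{Gradient tracking with periodic global averaging on random data}\label{sec:algo}

GT-PGA \cite{FJ24} starts from a consensus vector $\bx^{(0)}$ and $\bg^{(0)}=\nabla\bsf(\bx^{(0)})$, where $\nabla\bsf(\bx)$ stacks the gradients $\nabla f_i(x_i)$. With exact gradients, it reads
\begin{equation}\label{eq:gt}
\begin{aligned}
 \bx^{(k+1)}&=W^{(k)}(\bx^{(k)}-\alpha\bg^{(k)}),\\
 \bg^{(k+1)}&=W^{(k)}\bg^{(k)}+\nabla\bsf(\bx^{(k+1)})-\nabla\bsf(\bx^{(k)}),
\end{aligned}
\qquad
W^{(k)}=\begin{cases}J&\text{if $\tau$ divides $k+1$},\\ W&\text{otherwise.}\end{cases}
\end{equation}
Vanilla GT is the case $\tau=\infty$, and LU-GT is the case $W=I$. We write $\bx^\star$ for the consensus vector whose blocks equal the minimizer of $f$.

The first assumption describes the network.

\begin{assumption}[Mixing matrix]\label{ass:W}
The agents form the torus $(\mathbb Z/m\mathbb Z)^D$ with $D\in\{1,2,3,4\}$, so that $n=m^D$, and $\tau^2\le m\le\tau^{\ln\tau}$. Each agent gives a fixed weight $\omega\in(0,1/(8D)]$ to each of its $2D$ neighbors, and the remaining weight to itself.
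\end{assumption}

The case $D=1$ is the ring, and $D=2$ is the mesh with periodic boundary. The choice of weights ensures that $\frac12I\preceq W\preceq I$. The second assumption describes the data.

\begin{assumption}[Random Hessians]\label{ass:A}
The symmetric matrices $A_i$ are i.i.d., and $\mu I\preceq A_i\preceq LI$ with $\mu>0$. Their mean $\bar A:=\E A_i$ has eigenvalues $a_1\ge\dots\ge a_d$. For some eigenvector $u$ of $\bar A$ with eigenvalue $a_1$, the vector $A_iu$ is not almost surely constant.
\end{assumption}

Nothing is assumed about the vectors $b_i$. Our main result is stated in terms of
\[
 \theta:=\alpha a_1\tau .
\]

\begin{theorem}[Divergence threshold of GT-PGA]\label{thm:main}
Under Assumptions~\ref{ass:W} and~\ref{ass:A}, there are constants $c,C,\tau_0$ such that, for each $\tau\ge\tau_0$ and each $\alpha\in(0,\frac1{2L}]$, the following holds with probability at least $1-1/\tau$.
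\begin{enumerate}
\item[(a)] If $\theta\le\frac D2\ln\tau-C\ln\ln\tau$, then for all $(\bx^{(0)},\bb)$,
\[
 \limsup_{k\to\infty}\|\bx^{(k)}-\bx^\star\|^{\tau/k}\le1-c\min\{\theta,e^{-\theta}\}.
\]
\item[(b)] If $\theta\ge\frac D2\ln\tau+4\ln\ln\tau$, then for all $(\bx^{(0)},\bb)$ outside a proper linear subspace,
\[
 \limsup_{k\to\infty}\|\bx^{(k)}-\bx^\star\|^{\tau/k}>1 .
\]
\item[(c)] For the stepsizes in (b), vanilla GT and LU-GT with period $\tau$ both converge linearly to $\bx^\star$ for all $(\bx^{(0)},\bb)$.
\end{enumerate}
\end{theorem}

The mechanism can be described informally. Global averaging erases the disagreement between the models, but the gradient difference in \eqref{eq:gt} records it in the trackers. During the next period, the trackers push each agent back toward its previous position. If the Hessians are equal, a disagreement that varies slowly across the network is restored up to a factor of about $1-e^{-\theta}$. If they differ, gossip adds an overshoot. Near the threshold, this overshoot has order $\tau^{-D/2}$ up to logarithms, which is the reciprocal of the number of agents that gossip mixes in one period. The disagreement grows once the overshoot exceeds $e^{-\theta}$.

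We note three further points.
\begin{itemize}
\item Divergence needs gossip, global averaging and unequal Hessians together. Part~(c) shows that the first two are needed, and \eqref{eq:Mbar} below shows that the third is. Any fixed amount of heterogeneity as in Assumption~\ref{ass:A} gives the same leading term.
\item Some lower bound on the network size is necessary. On a fixed instance with $\tau\to\infty$, vanilla GT nearly solves the problem within a single period.
\item With unbiased stochastic gradients, the expectations of the iterates over the gradient noise obey \eqref{eq:gt}. Part~(b) thus also gives divergence of the stochastic method.
\end{itemize}

The last result of this section removes the instability. At the averaging steps only, first average the models, and then replace the tracker update by
\begin{equation}\label{eq:fix}
 \bg^{(k+1)}=J\nabla\bsf(\bx^{(k+1)}).
\end{equation}
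This is the gradient correction of FedLin \cite{MJPH21}, used here together with gossip. As in \eqref{eq:gt}, two vectors are averaged globally per period, but now in sequence.

\begin{proposition}\label{prop:fix}
Under Assumptions~\ref{ass:W} and~\ref{ass:A}, for each $\tau\ge\tau_0$ and each $\alpha\in(0,\frac1{2L}]$, the following holds with probability at least $1-1/\tau$. With the modification \eqref{eq:fix}, every period after the first multiplies $\|\bx^{(k)}-\bx^\star\|$ by at most
\[
 (1-\alpha a_d)^\tau+\Ot\Big(\min\{1,\theta\}\Big(\frac{1+\theta}{\tau^2}\Big)^{D/4}\Big)<1 .
\]
\end{proposition}

\section{Algorithm analysis}\label{sec:analysis}

The analysis has two main ingredients. The \emph{stability criterion} (Lemma~\ref{lem:crit}) reduces the problem to the spectrum of a symmetric matrix $R$. The \emph{resolvent estimates} (Lemmas~\ref{lem:loc}--\ref{lem:random}) allow us to expand $R$ to second order around the problem with equal Hessians. The use of Rayleigh quotients for quadratic eigenvalue problems is classical \cite{TM01}. The expansion is a Born series, and the idea that its second-order term decays only polynomially in time comes from the theory of random media \cite{EMDB84}.

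Choose orthonormal coordinates in which $\bar A$ is diagonal and $u$ is the first basis vector, and translate so that $\bx^\star=0$. Put
\[
 H:=\alpha\diag(A_1,\dots,A_n),\quad \bar H:=\E H,\quad U:=H-\bar H,\quad h_j:=\alpha a_j,\quad h:=h_1=\theta/\tau .
\]
Then $h_j\asymp h\asymp\alpha$ and $0\prec H\preceq\frac12I$. A bar over a matrix always means that $H$ is replaced by $\bar H$. Induction in \eqref{eq:gt} gives the tracking identity
\begin{equation}\label{eq:track}
 \alpha J\bg^{(k)}=JH\bx^{(k)} .
\end{equation}
Define
\begin{equation}\label{eq:Q}
 Q(z):=(zI-W)^2W^{-1}+(z-1)H,\qquad S_k:=\frac1{2\pi\mathrm i}\oint z^kQ(z)^{-1}\,dz,\qquad S:=S_{\tau-1},
\end{equation}
where the contour encloses all zeros of $\det Q$. The matrices $S_k$ are real and symmetric.

\begin{lemma}[Period map]\label{lem:period}
The iterates $\by_p:=\bx^{(p\tau-1)}$, $p\ge1$, satisfy $\by_{p+1}=M\by_p$, where
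\[
 M:=J(I-H)+S(H-JH-HJ+HJH).
\]
Hence $\limsup_k\|\bx^{(k)}\|^{\tau/k}\le\varrho(M)$. If $M$ has a real eigenvalue $\zeta>1$, this upper limit is at least $\zeta$ for all $(\bx^{(0)},\bb)$ outside a proper subspace.
\end{lemma}

\begin{proof}
Eliminating $\bg$ from two consecutive gossip steps gives
\begin{equation}\label{eq:second}
 W^{-1}\bx^{(k+2)}-(2I-H)\bx^{(k+1)}+(W-H)\bx^{(k)}=0 .
\end{equation}
The characteristic polynomial of this recursion is $Q$. It is solved by constant consensus sequences, and by $S_k$, with $S_0=0$ and $S_1=W$. So $k$ gossip steps from a consensus vector $\bx$ with tracker $\bg$ lead to $\bx-\alpha S_k\bg$. By \eqref{eq:track}, the averaging step takes $\by_p$ to the state
\begin{equation}\label{eq:state}
 \bx=J(I-H)\by_p,\qquad \alpha\bg=JH\by_p+H(\bx-\by_p).
\end{equation}
Together these give $M$. Every iterate within a period is a fixed linear function of $\by_p$, which proves the upper bound.

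For the last claim, insert an eigenvector in \eqref{eq:state}. The resulting state is the initial state for $\bx^{(0)}=\bx$ and $\bb=H\bx/\alpha-\bg$, and $J\bb=0$ confirms that the minimizer is zero. This trajectory grows like $\zeta^p$. The error is linear in $(\bx^{(0)},\bb)$, so the inputs with a smaller growth rate form a proper subspace.
\end{proof}

The next lemma involves the symmetric matrix $R$ and the oblique projection $\Pi$ given by
\[
 R:=I-H^{1/2}SH^{1/2},\qquad \Pi:=H^{1/2}JH^{-1/2}.
\]
Like Lemma~\ref{lem:period}, it holds for every invertible, symmetric, doubly stochastic $W$, including $W=I$.

\begin{lemma}[Stability criterion]\label{lem:crit}
\leavevmode
\begin{enumerate}
\item[(i)] If $R$ has at least $d+1$ negative eigenvalues, then $M$ has a real eigenvalue $\zeta>1$.
\item[(ii)] If $rI\preceq R\preceq\frac32I$ with $r>0$, and $\|\Pi^\tran R\Pi\|\le\frac1{100}$, then $\varrho(M)\le1-r/15$.
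\end{enumerate}
\end{lemma}

\begin{proof}
Let $N_1:=(I-\Pi)(I-\Pi)^\tran\succeq0$ and $N_2:=\Pi(I-H)\Pi^\tran\succeq0$, and let
\[
 B:=N_1-N_2=I-\Pi-\Pi^\tran+H^{1/2}JH^{1/2}.
\]
Direct multiplication gives
\begin{equation}\label{eq:ident}
 H^{1/2}MH^{-1/2}=I-\Pi^\tran-RB,\qquad N_2\Pi^\tran=N_2,\qquad B\Pi^\tran=-N_2 .
\end{equation}

(i) Let $R^+$ be the pseudoinverse of $R$, and let $\Phi(\zeta)$ be the compression of
\[
 \zeta(\zeta-1)R^++\zeta N_1+(1-\zeta)N_2
\]
to the range of $R$. The kernel of $N_1$ has dimension $d$. Hence the $(d+1)$th smallest eigenvalue of $\Phi(\zeta)$ is positive at $\zeta=1$. By hypothesis it is negative for large $\zeta$. Thus $\Phi(\zeta)v=0$ for some $\zeta>1$ and some $v\ne0$ in the range of $R$. Put $y:=(v-\Pi^\tran v/\zeta)/(1-\zeta)$. Then
\[
 \Pi^\tran y=-\frac{\Pi^\tran v}{\zeta},\qquad By=\frac{\zeta N_1v+(1-\zeta)N_2v}{\zeta(1-\zeta)},\qquad RBy=v .
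\]
So $y\neq0$ and $(I-\Pi^\tran-RB)y=\zeta y$.

(ii) We have $(I-\Pi-\Pi^\tran)^2=I+(\Pi-\Pi^\tran)(\Pi-\Pi^\tran)^\tran\succeq I$ and $\|H\|\le\frac12$. Therefore $\|B^{-1}\|\le2$. Let $(\zeta,y)$ be an eigenpair of $I-\Pi^\tran-RB$ with $|\zeta|\ge0.9$. Put $q:=By$ and $v:=Rq$, normalized so that $q^*Rq=1$. The eigenvalue equation is
\begin{equation}\label{eq:eig}
 (1-\zeta)y=\Pi^\tran y+v .
\end{equation}
Applying $\Pi^\tran$ gives $\Pi^\tran y=-\Pi^\tran v/\zeta$. Applying $\zeta v^*B$ then gives
\begin{equation}\label{eq:quad}
 \zeta^2-(1+\nu_2-\nu_1)\zeta+\nu_2=0,\qquad \nu_1:=v^*N_1v,\quad \nu_2:=v^*N_2v .
\end{equation}
Since $\|v\|^2\le\frac32$ and $\|\Pi^\tran v\|^2\le\frac1{100}$, we have $0\le\nu_1\le1.8$ and $0\le\nu_2\le0.01$. A nonreal root of \eqref{eq:quad} thus has modulus at most $0.1$, and a negative root has modulus at most $0.8$. No root exceeds $1$, because the left-hand side equals $(\zeta-1)(\zeta-\nu_2)+\nu_1\zeta$. Hence $\zeta\in[0.9,1]$.

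Finally, multiply \eqref{eq:eig} by $q^*$. Since $q^*\Pi^\tran y=-y^*N_2y=-\nu_2/\zeta^2$, we obtain $(1-\zeta)q^*y\ge0.98$. Also $|q^*y|\le2\|q\|^2\le2/r$. Thus $\varrho(M)\le\max\{0.9,\,1-0.49r\}\le1-r/15$.
\end{proof}

To estimate $R$, we first move the contour in \eqref{eq:Q}. From now on $\tau$ is sufficiently large and $\ell:=\ln\tau$. Let $\Gamma$ be the boundary of
\[
 \Omega:=\{|z|<1-\ell^2/\tau\}\ \cup\ \{|z|<1+1/\tau,\ |\arg z|<\ell^3/\tau\},
\]
and let $\Gamma_1$ be the part of $\Gamma$ on which $|z|>1-\ell^2/\tau$.

\begin{lemma}[Location of the spectrum]\label{lem:loc}
For every realization of $H$, and also for $\bar H$, the zeros of $\det Q$ lie in $\Sigma:=[0,1]\cup\{|z|\le1-\alpha\mu/2\}$. Moreover, $Q(z)$ is invertible and $\|Q(z)^{-1}\|\lesssim\tau^2$ for all $z\notin\Omega$.
\end{lemma}

\begin{proof}
For a complex unit vector $v$,
\[
 v^*Q(z)v=(v^*W^{-1}v)z^2-(2-v^*Hv)z+v^*(W-H)v .
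\]
This real quadratic has leading coefficient at least $1$ and is nonnegative at $z=1$. Its roots have a positive sum and a product in $[0,1-\alpha\mu]$. So real roots lie in $[0,1]$, and nonreal roots have modulus at most $\sqrt{1-\alpha\mu}$. Hence $\|Q(z)^{-1}\|\le\dist(z,\Sigma)^{-2}$ for $z\notin\Sigma$.

This proves the first claim. It also proves the second if $|z|\ge1+1/\tau$ or if $\alpha\mu\ge4\ell^2/\tau$. In the remaining case, $\|H\|\lesssim\ell^2/\tau$, while $\dist(z,[0,1])\gtrsim|z-1|\gtrsim\ell^3/\tau$. The least singular value of $(zI-W)^2W^{-1}$ is then at least $c|z-1|^2$, which exceeds $2\|(z-1)H\|$.
\end{proof}

Introduce
\[
 Z:=\frac{(zI-W)^2W^{-1}}{z-1},\qquad G:=(Z+H)^{-1}=(z-1)Q^{-1},\qquad F:=\bar GZ=I-\bar G\bar H,
\]
and the functional
\[
 \cI[X]:=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{z^{\tau-1}X(z)}{z-1}\,dz .
\]
Then $\cI[I]=I$, $\cI[G]=S$ and $\cI[F]=\bar R$. The resolvent identity gives
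\begin{equation}\label{eq:born}
 G=\bar G-\bar GUG=\bar G-\bar GU\bar G+\bar GUGU\bar G .
\end{equation}
The arc $\Gamma_1$ has length $\Ot(1/\tau)$. On it, $|z|^\tau\le e$, $\dist(z,[0,1])\ge1/\tau$ and $|z-1|=\Ot(1/\tau)$. Consequently,
\begin{equation}\label{eq:rule}
 \|\cI[X]\|\le\Ot\Big(\sup_{\Gamma_1}\|X\|\Big)+\tau e^{-\ell^2/2}\sup_\Gamma\|X\| .
\end{equation}
By Lemma~\ref{lem:loc}, every integrand below is bounded on $\Gamma$ by a power of $\tau$, with an additional factor $h$ if it contains $U$ or $G-\bar G$. The last term in \eqref{eq:rule} is therefore always absorbed in the stated errors, and it suffices to estimate integrands on $\Gamma_1$.

The matrices $\bar G$, $\bar S$, $\bar R$ and $F$ share an orthonormal eigenbasis, indexed by an eigenvalue $\lambda\in[0,\frac12]$ of $I-W$ and a coordinate $j\le d$. We denote their eigenvalues by $\bar G_j(\lambda)$, and so on. Put
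\[
 w:=1-\lambda,\qquad h_+:=h+1/\tau,\qquad r_j:=(1-h_j)^{\tau-1}.
\]
Let $z_-<z_+$ be the roots of $(z-w)^2+wh_j(z-1)$. They satisfy
\begin{equation}\label{eq:roots}
\begin{gathered}
 (z_+-z_-)^2=w^2h_j^2+4wh_j\lambda,\qquad (1-z_+)(1-z_-)=\lambda^2,\\
 (1-z_+)+(1-z_-)=2\lambda+wh_j,\qquad 0\le z_-\le1-h_j,\qquad z_+\le1,
\end{gathered}
\end{equation}
and
\begin{equation}\label{eq:Gbar}
 \bar G_j(\lambda)=\frac{w(z-1)}{(z-z_+)(z-z_-)},\qquad \bar S_j(\lambda)=w\,\frac{z_+^{\tau-1}-z_-^{\tau-1}}{z_+-z_-} .
\end{equation}

\begin{lemma}[Equal Hessians]\label{lem:equal}
We have $\max\{r_j,\ c\min\{1,\lambda/h\}\}\le\bar R_j(\lambda)\le1$. On $\Gamma_1$,
\[
 \bar G_j(\lambda)=\Ot\Big(\frac1{h_++\tau\lambda^2}\Big),\qquad \bar G_j(\lambda)-\bar G_j(0)=\Ot\Big(\frac{\lambda+\tau\lambda^2}{h_+^2}\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:roots} and \eqref{eq:Gbar}, $0\le h_j\bar S_j\le wh_j/(z_+-z_-)\le(1+4\lambda/h_j)^{-1/2}$. Since $\bar R_j=1-h_j\bar S_j$, this gives $c\min\{1,\lambda/h\}\le\bar R_j\le1$.

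Next, $\bar S_j/w$ is the mean of the increasing convex function $(\tau-1)x^{\tau-2}$ over $[z_-,z_+]$. This interval has midpoint at most $1-h_j/2$. If its length is at most $h_j$, shift its midpoint to $1-h_j/2$ and widen it symmetrically. Otherwise, shift its right endpoint to $1$ and shorten it from the left. In both cases we reach $[1-h_j,1]$ without decreasing the mean. Thus $h_j\bar S_j\le1-r_j$.

On $\Gamma_1$ we have $1/\tau+1-z_\pm=\Ot(|z-z_\pm|)$. By \eqref{eq:roots}, the product of the two numbers $1/\tau+1-z_\pm$ is at least $c(h_++\tau\lambda^2)/\tau$. This proves the bound on $\bar G_j$. The last bound follows from $\bar G_j(\lambda)-\bar G_j(0)=-\bar G_j(\lambda)\bar G_j(0)(Z(\lambda)-Z(0))$ and $Z(\lambda)-Z(0)=O(\lambda+\tau\lambda^2)$.
\end{proof}

In particular, $\bar M$ is symmetric, and its eigenvalues on consensus vectors and on their orthogonal complement are, respectively,
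\begin{equation}\label{eq:Mbar}
 (1-h_j)^\tau\qquad\text{and}\qquad 1-\bar R_j(\lambda)\in[0,1-r_j].
\end{equation}
So with equal Hessians, GT-PGA converges for every $\alpha\le1/(2L)$.

The perturbation $U$ is not small compared with $\bar H$. It becomes small after smoothing over the network. Define
\[
 t:=\sqrt{\tau/h_+}\in[\sqrt\tau,\tau],\qquad \Lambda:=\big(I+t^2(I-W)^2\big)^{-1/2},\qquad \delta:=t^{-D/4}=\Big(\frac{1+\theta}{\tau^2}\Big)^{D/8}\le\tau^{-1/8}.
\]
Then $\Lambda J=J\Lambda=J$, and Lemma~\ref{lem:equal} gives $\Lambda^{-1}\bar G\Lambda^{-1}=\Ot(1/h_+)$ on $\Gamma_1$.

The eigenvalues of $I-W$ are $2\omega\sum_{l=1}^D(1-\cos(2\pi k_l/m))$ for $k\in(\mathbb Z/m\mathbb Z)^D$. For $s\ge1/t$, the fraction of them below $s$ is $O(s^{D/2})$. Summing over dyadic ranges and using $D\le4$ gives the first of the following bounds, and counting lattice points in an annulus gives the second:
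\begin{equation}\label{eq:count}
 \frac1n\sum_\lambda\frac1{1+t^2\lambda^2}\lesssim\ell\delta^2,\qquad \frac1n\#\{\lambda\in[1/t,2/t]\}\gtrsim\delta^2 .
\end{equation}

\begin{lemma}[Random Hessians]\label{lem:random}
With probability at least $1-1/(2\tau)$, we have $\Lambda U\Lambda=\Ot(h\delta)$, $JUJ=\Ot(h\delta^2)$, and, uniformly on $\Gamma_1$,
\[
 \Lambda^{-1}G\Lambda^{-1}=\Ot(1/h_+),\qquad \Lambda^{-1}(G-\bar G)\Lambda^{-1}=\Ot(h\delta/h_+^2).
\]
\end{lemma}

\begin{proof}
We use the matrix Bernstein inequality \cite[Theorem~1.4]{Tro12}. If $X_i$ are independent, centered, symmetric $N\times N$ matrices with $\|X_i\|\le\kappa$ and $\|\sum_i\E X_i^2\|\le v$, then $\|\sum_iX_i\|\ge s$ has probability at most $2N\exp(-s^2/(2v+2\kappa s/3))$.

Let $\xi_i\in\reals^n$ be the $i$th column of $\Lambda$, and let $U_i:=\alpha(A_i-\bar A)$. Then $\Lambda U\Lambda=\sum_i\xi_i\xi_i^\tran\otimes U_i$. By translation invariance, $\|\xi_i\|^2$ equals the first average in \eqref{eq:count}, which we call $\gamma\le1$. Since $\sum_i\xi_i\xi_i^\tran\preceq I$, we may take $\kappa=\alpha L\gamma$ and $v=\alpha^2L^2\gamma$. For $s=\alpha L\ell^3\sqrt\gamma$, the failure probability is at most $2nde^{-\ell^3}$, and $n\le e^{4\ell^2}$. The same argument with $J$ in place of $\Lambda$ has $\gamma=1/n\le\delta^4$, and bounds $JUJ$.

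On these events, $(\Lambda^{-1}\bar G\Lambda^{-1})(\Lambda U\Lambda)=\Ot(h\delta/h_+)$ has norm at most $\frac12$ on $\Gamma_1$. The remaining bounds follow from the first identity in \eqref{eq:born}.
\end{proof}

The last lemma gives the sign and size of the overshoot. Put $z_0:=1-h$ and $f_0:=F_1(0)=(z-1)/(z-z_0)$. Let $K_j$ be the translation-invariant $n\times n$ matrix with eigenvalues $K_j(\lambda):=\cI[f_0^2\,\bar G_j(\lambda)]$.

\begin{lemma}[Overshoot]\label{lem:over}
If $\theta\ge\ell/2$, then for every $j$,
\[
 \frac1n\tr K_j\gtrsim\frac{\delta^2}{h\theta^2},\qquad \frac1n\|K_j\|_F^2=\Ot\Big(\frac{\delta^2}{h^2\theta^4}\Big).
\]
\end{lemma}

\begin{proof}
On $\Gamma_1$ we have $f_0=(z-1)\bar G_1(0)=\Ot(1/\theta)$. The second claim then follows from Lemma~\ref{lem:equal}, \eqref{eq:rule} and \eqref{eq:count}. For the first, let $\varphi(z):=z^{\tau-1}(1-z)^2$. By \eqref{eq:Gbar}, $K_j(\lambda)$ is a multiple of a third divided difference:
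\[
 K_j(\lambda)=\frac w{2\pi\mathrm i}\oint_\Gamma\frac{\varphi(z)\,dz}{(z-z_0)^2(z-z_+)(z-z_-)}=w\,\varphi[z_0,z_0,z_+,z_-].
\]
We distinguish two cases.
\begin{enumerate}
\item Suppose that $z_+\le1-h_j/4$. By the Hermite--Genocchi formula, the divided difference is the integral of $\varphi'''(x)$ over $s_1,s_2,s_3\ge0$, $s_1+s_2+s_3\le1$, where $x=s_1z_++s_2z_-+(1-s_1-s_2)z_0$. On $[0,1]$ we have $|\varphi'''(x)|\lesssim\tau e^{-\tau(1-x)/2}$. All four nodes are at most $1-h_j/4$, so
\[
 1-x\ge\tfrac18h_j+\tfrac12\big(s_1(1-z_+)+s_2(1-z_-)\big).
\]
Integrating and using $(1-z_+)(1-z_-)=\lambda^2$ gives $|K_j(\lambda)|\lesssim\tau e^{-c\theta}\min\{1,(\tau\lambda)^{-2}\}$.

\item Suppose that $z_+>1-h_j/4$. Then \eqref{eq:roots} gives $\lambda^2\le h_j(2\lambda+h_j)/4$. Hence $\lambda\le h_j$ and $t^2\lambda^2\le\theta$. The pole at $z_+$ contributes
\[
 P_j(\lambda):=\frac{wz_+^{\tau-1}(1-z_+)^2}{(z_+-z_0)^2(z_+-z_-)}\ge0 .
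\]
The other poles contribute a second divided difference of $w\varphi(x)/(x-z_+)$, with nodes in $[0,1-h_j]$. On this interval $z_+-x\ge\frac34(1-x)$. The second derivative of that function is therefore $O\big(x^{\tau-3}(\tau^2(1-x)+\tau+(1-x)^{-1})\big)=O(\tau e^{-c\theta})$.
\end{enumerate}
Set $P_j(\lambda):=0$ in the first case. Since $t\le\tau$, both cases give
\begin{equation}\label{eq:Klow}
 K_j(\lambda)\ge P_j(\lambda)-\frac{C\tau\theta e^{-c\theta}}{1+t^2\lambda^2}.
\end{equation}
If $\lambda\in[1/t,2/t]$, then $\lambda\asymp h/\sqrt\theta$, so $1-z_-\asymp h$ and $1-z_+\asymp1/\tau$ by \eqref{eq:roots}. This falls under the second case, and $P_j(\lambda)\gtrsim\tau^{-2}h^{-3}=\tau/\theta^3$. Averaging \eqref{eq:Klow} with \eqref{eq:count} yields
\[
 \frac1n\tr K_j\ge\tau\delta^2\big(c\theta^{-3}-C\ell\theta e^{-c\theta}\big)\gtrsim\frac{\tau\delta^2}{\theta^3}=\frac{\delta^2}{h\theta^2},
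\]
where we used $\theta\ge\ell/2$.
\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event of Lemma~\ref{lem:random}.

\medskip\noindent\emph{Part (a).} Here $\theta\le2\ell$, $r_1\asymp e^{-\theta}$ and $\delta^2e^\theta\lesssim\ell^{1-C}$, where $C$ is the constant in the theorem. The powers of $\ell$ hidden in $\Ot$ do not depend on this constant. We choose it so large that each quantity $\Ot(\delta e^{\theta/2})$ below is $o(1/\ell)$.

Suppose first that $e^\theta\le\ell$. With $\hat H:=\Lambda H\Lambda$,
\[
 \Lambda^{-1}M\Lambda=J(I-\hat H)+(\Lambda^{-1}S\Lambda^{-1})(\hat H-J\hat H-\hat HJ+\hat HJ\hat H).
\]
By Lemma~\ref{lem:random} and \eqref{eq:rule}, this differs from $\bar M$ by $\Ot(\delta h/h_+)=o(\min\{1,\theta\}/\ell)$, which is $o(\min\{\theta,e^{-\theta}\})$. By \eqref{eq:Mbar}, $\|\bar M\|\le1-c\min\{\theta,e^{-\theta}\}$. Lemma~\ref{lem:period} gives the claim.

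Now suppose that $e^\theta>\ell$. The perturbation, of size about $\delta$, may then be much larger than the margin $e^{-\theta}$, so we compare it with $\bar R$ instead. The matrix
\[
 X:=\Lambda^{-1}(I-SH)\Lambda=\Lambda^{-1}\cI[GZ]\Lambda
\]
is similar to $R$. With $\hat U:=\Lambda U\Lambda$, \eqref{eq:born} and Lemma~\ref{lem:random} give
\begin{equation}\label{eq:X}
 X=\bar R-\cI[\Lambda^{-2}\bar G\,\hat U F]+\Ot(\delta^2).
\end{equation}
Let $\bar G^\circ$ and $F^\circ$ be obtained from $\bar G$ and $F$ by setting $\lambda=0$ in every eigenvalue. Let $\Psi$ be the function of $I-W$ with eigenvalues $\min\{1,\tau\lambda\}$. On $\Gamma_1$, Lemma~\ref{lem:equal} gives
\[
 \Lambda^{-2}\bar G=\bar G^\circ+\Psi\cdot\Ot(1/h),\qquad F=F^\circ+\Ot(1)\cdot\Psi .
\]
Here we used its bound on $\bar G_j(\lambda)$ for $\tau\lambda\ge1$, and its difference bound for $\tau\lambda<1$. Therefore
\[
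 X-\bar R=-\cI[\bar G^\circ\hat UF^\circ]+\Psi\cdot\Ot(\delta)+\Ot(\delta)\cdot\Psi+\Ot(\delta^2).
\]
Split the matrices into $d\times d$ arrays of blocks according to the coordinates. The $(j,j')$ block of $\cI[\bar G^\circ\hat UF^\circ]$ is the corresponding block of $\hat U$, multiplied by the divided difference of $z^{\tau-1}$ at $1-h_j$ and $1-h_{j'}$. This factor is at most $2\tau\max\{r_j,r_{j'}\}$, so the block is $\Ot(\delta\max\{r_j,r_{j'}\})$.

By Lemma~\ref{lem:equal}, the $j$th diagonal block of $\bar R^{-1/2}$ has norm at most $r_j^{-1/2}\le r_1^{-1/2}$, and $\bar R^{-1/2}\Psi=\Ot(1)$. It follows that
\[
 \|\bar R^{-1/2}(X-\bar R)\bar R^{-1/2}\|=\Ot(\delta e^{\theta/2}+\delta^2e^\theta)\le\tfrac12 .
\]
Each eigenvalue of $R$ equals $v^\tran Xv$ for a real unit eigenvector $v$ of $X$. It therefore lies between $\frac12v^\tran\bar Rv$ and $\frac32v^\tran\bar Rv$. Thus $\frac12r_1I\preceq R\preceq\frac32I$. Moreover, by \eqref{eq:X},
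\[
 \|\Pi^\tran R\Pi\|=\|H^{-1/2}JH\Lambda XJH^{-1/2}\|\le\frac L\mu\big(r_d+\Ot(\delta)\big)=o(1),
\]
because $\theta>\ln\ell$. Lemma~\ref{lem:crit}(ii) and Lemma~\ref{lem:period} complete the proof of (a).

\medskip\noindent\emph{Part (b).} We show that $H^{1/2}RH^{1/2}=H-HSH$ is negative definite on a subspace of dimension $d+1$. Since $H-HGH=Z-ZGZ$, \eqref{eq:born} gives
\begin{equation}\label{eq:four}
 H-HSH=\bar H\bar R+\cI[FUF]-\cI[FU\bar GUF]-\cI[FU(G-\bar G)UF].
\end{equation}
For $l=0,\dots,d$, let $\psi_l\in\reals^n$ be the unit vector proportional to $\cos(2\pi li_1/m)$, where $i_1$ is the first torus coordinate of agent $i$. These vectors are orthonormal, and their entries are at most $\sqrt{2/n}$ in absolute value. They are eigenvectors of $I-W$ with eigenvalues $\lambda_l=O(m^{-2})=O(\tau^{-4})$. Let $Y$ have columns $\psi_l\otimes u$. Then $\|\Lambda^{-1}Y\|\le2$, and on $\Gamma_1$ Lemma~\ref{lem:equal} gives
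\[
 FY=Y\diag\big(F_1(\lambda_l)\big),\qquad F_1(\lambda_l)=f_0+\Ot(\tau^{-3}/\theta),\qquad f_0=\Ot(1/\theta).
\]

The relevant scale is $s:=h\delta^2/\theta^2$. From $\delta^2\ge\theta/\tau^2$ we get $s\ge\tau^{-3}$. From $\delta^2\ge\tau^{-D/2}$ and $\theta\ge\frac D2\ell+4\ln\ell$ we get $h\theta e^{-\theta}=o(s)$. Residues give $\cI[f_0]=r_1$ and $\cI[f_0^2]=O(\theta e^{-\theta})$. Using $\|U\|\lesssim h$ and Lemma~\ref{lem:random}, we estimate the four terms of \eqref{eq:four}:
\begin{align*}
 Y^\tran\bar H\bar RY&=hr_1I+\Ot(\tau^{-4})=o(s),\\
 Y^\tran\cI[FUF]Y&=\cI[f_0^2]\,Y^\tran UY+\Ot(h\tau^{-3}/\theta^2)=o(s),\\
 Y^\tran\cI[FU\bar GUF]Y&=Y^\tran U\,\cI[f_0^2\bar G]\,UY+\Ot(\tau^{-3}s),\\
 Y^\tran\cI[FU(G-\bar G)UF]Y&=\Ot(h\delta^3/\theta^2)=o(s).
\end{align*}
Thus $Y^\tran(H-HSH)Y=-V+o(s)$, where $V:=Y^\tran U\cI[f_0^2\bar G]UY$ has entries
\[
 V_{ll'}=\sum_{j=1}^d\sum_{i,i'}\psi_l(i)\,\psi_{l'}(i')\,(K_j)_{ii'}\,(U_iu)_j\,(U_{i'}u)_j .
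\]
The vectors $U_iu$ are i.i.d., centered and $O(h)$, and $K_j$ has constant diagonal. By Assumption~\ref{ass:A}, $\E\|U_iu\|^2\gtrsim h^2$. Lemma~\ref{lem:over} therefore gives
\[
 \E V=\Big(\sum_j\E\big[(U_1u)_j^2\big]\frac{\tr K_j}n\Big)I\succeq csI,\qquad
 \operatorname{Var}V_{ll'}\lesssim\frac{h^4}{n^2}\sum_j\|K_j\|_F^2=\Ot\Big(\frac{s^2}{n\delta^2}\Big).
\]
Since $n\delta^2\ge\tau^{3/2}$, Chebyshev's inequality gives $V\succeq\frac12csI$ outside an event of probability at most $1/(2\tau)$. With total probability at least $1-1/\tau$, the matrix $R$ thus has at least $d+1$ negative eigenvalues. Lemma~\ref{lem:crit}(i) and Lemma~\ref{lem:period} prove (b).

\medskip\noindent\emph{Part (c).} For vanilla GT this type of result is known \cite{ARYS21,XTSS21}, and we include a short proof. By \eqref{eq:second}, the eigenvalues of its iteration are zeros of $\det Q$. By Lemma~\ref{lem:loc}, each has modulus less than $1$ or equals $1$. At a fixed point of the iteration, $\bg=W\bg$ and $J\bg=0$. Hence $\bg=0$ and $\bx$ is a consensus vector, and \eqref{eq:track} then forces $\bx=0$. So the spectral radius is less than $1$ on the invariant subspace defined by \eqref{eq:track}.

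For LU-GT, $W=I$ gives $S_k=(I-(I-H)^k)H^{-1}$. Thus $0\prec R=(I-H)^{\tau-1}\preceq I$, and
\[
 \|\Pi^\tran R\Pi\|\le\frac1{\alpha\mu}\max_{0\le x\le1}x(1-x)^{\tau-1}\le\frac1{\alpha\mu\tau}=o(1).
\]
Lemma~\ref{lem:crit}(ii) applies.
\end{proof}

The same estimates cover the modified method.

\begin{proof}[Proof of Proposition~\ref{prop:fix}]
Each period after the first starts from a consensus vector $\bx$ with $\alpha\bg=JH\bx$. The network average after $\tau$ steps is the same whether the last step uses $W$ or $J$. Hence the next period starts from $(I-JS_\tau JH)\bx$.

By \eqref{eq:born} and Lemma~\ref{lem:random}, on $\Gamma_1$,
\[
 J(G-\bar G)J=-\bar G\,JUJ\,\bar G+\bar G\,JUGUJ\,\bar G=\Ot(h\delta^2/h_+^2).
\]
Therefore $JS_\tau J=\cI[zJGJ]=(I-(I-\bar H)^\tau)\bar H^{-1}J+\Ot(h\delta^2/h_+^2)$, and the leading term is $O(1/h_+)$. Also $JHJ=\bar HJ+\Ot(h\delta^2)$. On consensus vectors, the period map is thus $(I-\bar H)^\tau+\Ot(\delta^2h/h_+)$, with $h/h_+\le\min\{1,\theta\}$. The resulting bound is less than $1$ because $1-(1-h_d)^\tau\gtrsim\min\{1,\theta\}$ and $\delta\le\tau^{-1/8}$.
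\end{proof}

\section{A least-squares example}\label{sec:example}

Take the quadratic part of the test problem in \cite{FJ24}, in which $A_i=2X_i^\tran X_i$ for a tall standard Gaussian matrix $X_i$. Condition each $A_i$ on $\mu I\preceq A_i\preceq LI$, where $0<\mu<L$. Rotation invariance gives $\bar A=aI$ for some $a>0$, and Assumption~\ref{ass:A} holds. For large $\tau$ and stepsizes $\alpha\in[100/(\mu\tau),1/(2L)]$, the preceding proofs give the following, with high probability.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Method & Convergent stepsizes in this range\\
\hline
Vanilla GT & all\\
LU-GT & all\\
GT-PGA on the ring & up to $(\frac12+o(1))\ln\tau/(a\tau)$\\
GT-PGA on the two-dimensional torus & up to $(1+o(1))\ln\tau/(a\tau)$\\
GT-PGA with \eqref{eq:fix} & all\\
\hline
\end{tabular}
\end{center}
At a given small stepsize, the ring therefore tolerates about half the period that the two-dimensional torus does. This agrees in direction with the observation in \cite{FJ24} that the ring benefits from more frequent averaging. Their network of $64$ agents is far smaller than Assumption~\ref{ass:W} requires, so the theorem makes no prediction about those particular runs. We have not run simulations.

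Gossip is essential for Proposition~\ref{prop:fix}. With $W=I$ and $d=1$, the period map of the modified method tends to $1-\E[A_i]\,\E[A_i^{-1}]$ as $\theta,n\to\infty$. It is then unstable whenever $\E[A_i]\,\E[A_i^{-1}]>2$. For such data, gossip destabilizes the original averaging step and stabilizes the modified one.

\section{Conclusion}\label{sec:conclusion}

On large tori with i.i.d.\ quadratic data, exact global averaging can make a convergent run of gradient tracking diverge. The transition occurs at $\alpha a_1\tau=\frac D2\ln\tau+O(\ln\ln\tau)$. Averaging the gradients after the models removes it.

The theorem is asymptotic in $\tau$, and it concerns quadratic objectives and mixing matrices with $W\succeq\frac12I$. For $D\ge5$ the first estimate in \eqref{eq:count} fails, and we do not know whether the constant $D/2$ persists. It is also open whether the same instability occurs when the averaging times are random, as in \cite{WC23}.

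\end{document}
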